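# Exploding gradients limit depth - sharp rates, test error, and noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Philipp, Song and Carbonell proved that, under certain conditions, an MLP whose gradients explode with rate $r$ needs $\Omega(r^{\lambda/4})$ updates to reach effective depth $\lambda$. We show that the exact threshold under their conditions is $(1+o(1))\,cr^{\lambda/2+1}$, where $c$ is the intercept. For normalized Gaussian MLPs, we then remove their strongest condition and replace effective depth by test error. At depth $L$, any algorithm that obeys their bound on update sizes needs $e^{\Omega(L)}$ updates to beat chance, provided the trained network is at most exponentially steep. If the network is evaluated with a little noise, this proviso is unnecessary and the optimal number of updates is $r^{(1+o(1))L}$. SGD then needs at least $r^{(2-o(1))L}$.

## 1 Introduction

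Depth is useful only if the lower layers of a network can be trained. When gradients explode, these layers tolerate only tiny updates. Theorem 1 of Philipp et al. (2017), henceforth PSC, turns this observation into an exponential lower bound on training time. It leaves three gaps.

**Rate.** PSC note that their bound is loose. What is the true exponent?

**Conditions.** Besides bounding update sizes, PSC assume a bound on the high-order terms of the gradient throughout training. They identify this as their strongest condition. Can we do without it?

**Impact.** Effective depth is a proxy. A network of low effective depth might predict well, because its top layers can be trained freely and its lower layers have enormous leverage. Must its error be large?

Our contributions are:

1. We find the asymptotically exact threshold under the conditions of PSC (section 3).
2. We prove an exponential lower bound on the time needed to beat chance. It holds simultaneously for all algorithms that obey the bound on update sizes (section 4).
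3. We find the exact exponent in the presence of noise, which may be as small as $e^{-o(L)}$, and double the lower bound exponent for SGD (section 5).

Section 6 covers related work and section 7 concludes. The main text gives informal statements. The appendix gives rigorous statements and proofs.

## 2 The setting - the step bound

### 2.1 Notation and terminology

Following PSC, we number linear layers from the top, so layer $1$ is the highest and layer $L$ the lowest. Layer $n$ has weight matrix $W_n+R_n$, where $W_n$ is the initial matrix and $R_n$ is the 'residual matrix' accumulated in training. We write $\|\cdot\|$ for the Frobenius norm and $|\cdot|$ for vector length.

**Definition 1.** An algorithm obeys the *'step bound'* with rate $r>1$ and intercept $c>0$ if every update to layer $n$ has norm at most $\|W_n\|/(cr^n)$. We call $R$ *'$T$-reachable'* if $\|R_n\|\le T\|W_n\|/(cr^n)$ for all $n$.

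This is condition (2) of PSC. It expresses that the relative size of a useful update is at most the inverse of the gradient scale coefficient (GSC), the relative sensitivity of the error to that layer.

### 2.2 Normalized Gaussian MLPs

Section 3 applies to all the MLPs of PSC. Sections 4 and 5 concern the following family.

**Definition 2.** A nonlinearity $\phi$ is *'admissible'* if it is Lipschitz, is not affine, has mean zero under $N(0,1)$, and satisfies $\phi'(t)\ge c_0e^{-C_0|t|}$ almost everywhere for some $c_0,C_0>0$.

Examples are SELU and tanh with any gain. Let $\Phi(a)=\phi(a)/|\phi(a)|$ on $\mathbb R^d$, with $\phi$ applied entrywise and an arbitrary unit value where $\phi(a)=0$. The network computes

$$z_{L+1}=x,\qquad a_n=\sqrt{1-\epsilon^2}\,(W_n+R_n)z_{n+1}+\epsilon g_n,\qquad z_n=\Phi(a_n).$$

All entries of the $W_n$ and $g_n$ are independent standard Gaussians. The noise-free case is $\epsilon=0$. A measurable 'readout', chosen freely by the algorithm, maps $z_1$ to a prediction $F\in[-1,1]$.

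The label $y\in\{\pm1\}$ is balanced. The input $x$ has a density with respect to the uniform probability measure on the unit sphere, with finite $L^2$ norm $D$. The data distribution is otherwise arbitrary, but does not depend on $W$.

**Definition 3.** The *'advantage'* is $\mathrm{Adv}=\mathbb E_{x,y,g}[yF]$.

Answering $+1$ with probability $(1+F)/2$ gives test error $(1-\mathrm{Adv})/2$.

## 3 Effective depth - the exact threshold

Multiplying out the gradient in terms of the $W_n$ and $R_n$ gives a sum of products. The '$\lambda$-contribution' measures the effect on training of the products that contain at least $\lambda$ residual matrices. Effective depth is determined by the largest $\lambda$ whose contribution exceeds a threshold $h$.

**Theorem 1.** *Under the conditions of PSC, the least number of updates after which the $\lambda$-contribution can exceed $h$ is $(1+o(1))\,cr^{\lambda/2+1}$ as $\lambda\to\infty$. (See section C.1.)*

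The proof is elementary. It shows that any further progress requires different conditions or a different conclusion.

## 4 Test error - exponentially many updates to beat chance

We start with two facts about untrained networks.

**Proposition 1.** *A random layer tends to increase the area spanned by two activation vectors, in the sense of negative moments of order proportional to $d$. (See section B.1.)*

**Proposition 2.** *Without noise, the advantage of the best Lipschitz function of the output of $M$ untrained layers decays exponentially in $M$. (See section B.2.)*

It is tempting to conclude that the lower layers are nearly untrained and so destroy the signal. This argument fails. Layer $n$ may move by $Tr^{-n}$, and the layers above amplify that movement by $r^n$. Thus even the lowest layer can change the prediction completely, in a way chosen with knowledge of all the weights. The conclusion nevertheless holds.

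**Definition 4.** A noise-free network is *'$K$-regular'* if, for every $n$, the map from $z_n$ to the prediction is $K^n$-Lipschitz on the sphere.

**Theorem 2.** *Fix a smooth admissible nonlinearity, a sufficiently large width and any $K$. Then gradients explode at some rate $r>1$. There is a $\gamma>0$ such that, under the step bound with this rate, no $K$-regular network reachable in $e^{\gamma L}$ updates has test error appreciably below chance. (See section C.2.)*

The mechanism is the explosion itself. A perturbation that has passed through many layers is aligned with the most expanding direction. Its effect can therefore be reproduced by a tiny shift of the *input*, and such a shift disappears when we average over inputs. The lower layers can change individual predictions, but they cannot change the test error.

Exponentially many updates also suffice.

**Proposition 3.** *For tanh, uniform inputs and the label $\mathrm{sign}(x(1))$, a network with small test error is reachable in $O(cr^L)$ updates, with or without a little noise. (See section B.3.)*

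## 5 Noise - the exact exponent

PSC argue heuristically that noise, as caused by batch statistics or quantization, is harmful when gradients are large. Noise lets us drop regularity and determine the exponent.

**Proposition 4.** *After $O(\ln(1/\epsilon))$ untrained noisy layers, no function of the output has appreciable advantage. The number of layers does not grow with the width. (See section B.4.)*

**Theorem 3.** *Suppose the network is evaluated with noise $\epsilon$, and $\ln(d/\epsilon)=o(L)$. Any algorithm that obeys the step bound needs $r^{(1-o(1))L}$ updates to attain a constant advantage. (See section C.3.)*

Proposition 3 shows that the exponent is optimal. It also shows that the noise is harmless once the weights are right.

**Corollary 1.** *In the same setting, SGD on the population error, with step sizes calibrated to the exploding gradient, needs $r^{(2-o(1))L}$ updates. (See section C.4.)*

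## 6 Related work

Effective depth is due to Veit et al. (2016), and PSC extended it to networks without skip connections. We know of no earlier improvement of their bound. Shamir (2019) and Hu et al. (2020) proved exponential lower bounds for gradient descent on deep *linear* networks.

The closest work on test error is Xiao et al. (2020), which builds on Poole et al. (2016) and Schoenholz et al. (2017). It shows that the mean predictor of the neural tangent kernel decays with depth in the chaotic phase. That is a statement about one predictor at infinite width. Ours hold at finite width, uniformly over reachable weights, and allow unlimited data and fully retrained top layers.

Das et al. (2019), Agarwal et al. (2020) and Jonasson et al. (2023) showed that untrained networks decorrelate their inputs. Our architecture, and the use of the first Hermite coefficient to measure nonlinearity, appear in Agarwal et al. Zhou et al. (2021) bound information loss in noisy binary networks. Matzberger and Prochno (2026) study input recovery from noisy outputs of random ReLU networks.

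Several techniques are borrowed. Deriving mixing from the motion of two points, as in proposition 2, is standard for random dynamical systems (Dolgopyat et al., 2004). Treating the expanding part of a perturbation as a change of variables comes from linear response theory (Ruelle, 1997). Comparing a signal with a posterior sample is standard in Bayesian inference (Zdeborová and Krzakala, 2016). Parmas et al. (2018) observed that backpropagated gradients can explode while the noise-averaged objective stays smooth, which is the effect behind corollary 1.

## 7 Conclusion

**Summary.** Under the conditions of PSC, the correct exponent for effective depth is $\lambda/2$. In normalized Gaussian MLPs, the step bound limits test error itself. With a little noise, $T$ updates can make a network useful only up to depth $\log_rT+O(\ln(d/\epsilon))$.

**Limitations and open questions.** Like PSC, we assume the step bound. Theorems 2 and 3 do not rule out memorizing a small training set. In theorem 2, the exponent depends on $d$ and $K$, and we do not know whether regularity can be dropped. We do not prove that the exponent for SGD is optimal.

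## A Further terminology, notation and conventions

Integrals over the sphere use the uniform probability measure. Let $f(x)$ be the input density times $\mathbb E[y\mid x]$. Then

$$\int f=0,\qquad \|f\|_{L^2}\le D,\qquad \mathrm{Adv}=\int f(x)\,\mathbb E_gF\,dx.$$

Constants $C$ may change from line to line and depend only on $\phi$ unless stated otherwise. Expectations of suprema are outer expectations, and an empty supremum is zero.

For a stack of $M$ untrained layers, we count from the input. Its weights are $V=(V_1,\dots,V_M)$ and its activations are $u_0=x,u_1,\dots,u_M$.

We use three standard results.

- **Harris' theorem** (Hairer and Mattingly, 2011). Let $P$ be a Markov kernel and $\mathcal V\ge0$ a finite function with $P\mathcal V\le\theta'\mathcal V+C'$, where $\theta'<1$. Suppose that on each sublevel set of $\mathcal V$, the measures $P(q,\cdot)$ dominate a common nonzero measure. Then there are a probability measure $\pi$ and constants $C''$ and $\theta_0\in(0,1)$ with $|P^MG(q)-\pi(G)|\le C''\theta_0^M(1+\mathcal V(q))\sup|G|$ for all bounded $G$.
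- **The Donsker–Varadhan inequality.** For $Z\ge1$, $\mathbb E_P\ln Z\le \mathrm{KL}(P\|Q)+\ln\mathbb E_QZ$.
- **The Funk–Hecke and Laplace formulas.** Let $(u,u')$ be a pair of unit vectors with rotation-invariant law, and let $f_l$ be the degree $l$ harmonic component of $f$. Then $\mathbb Ef(u)f(u')=\sum_l\|f_l\|_{L^2}^2\,\mathbb EP_l(u\cdot u')$. Here $P_l(q)=\mathbb E(q+\mathrm i\sqrt{1-q^2}\,\xi)^l$, where $\xi$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$.

## B Propositions and proofs

### B.1 Proposition 1

**Proposition 1.** *For admissible $\phi$ there are $b\in(0,\frac12)$, $B_0\ge4$ and $C_1$ with the following property. Given:*

- *an integer $B$ with $B_0\le B\le d$, and $p=d/(64B)$;*
- *vectors $a,a'\in\mathbb R^d$ whose entries form independent, jointly Gaussian pairs with standard marginals and correlation $\rho\in(-1,1)$.*

*Let $q=\Phi(a)\cdot\Phi(a')$ and $\psi(\rho)=(1-\rho^2)(1+b\rho^2)$. Then*

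$$\mathbb E(1-q^2)^{-p}\le e^{C_1p/B}\,\psi(\rho)^{-p}.$$

**Proof.** In this proof, $a_i$ denotes the $i$'th entry of $a$. Scale $\phi$ to have unit Gaussian variance. Its Hermite expansion gives

$$\kappa:=\mathbb E\phi(a_1)\phi(a_1')=\sum_{l\ge1}\alpha_l^2\rho^l,\qquad \sum_l\alpha_l^2=1.$$

We have $\alpha_1=\mathbb E\phi'>0$, and $\alpha_1<1$ because $\phi$ is not affine. Set $b=(1-\alpha_1^2)/2$. Then $|\kappa|\le|\rho|(1-2b(1-|\rho|))\le|\rho|(1-b(1-\rho^2))$, and hence $1-\kappa^2\ge\psi(\rho)$.

Let $S_n$ be the empirical $2\times2$ second moment matrix of the first $n$ pairs $(\phi(a_i),\phi(a_i'))$. Let $Z_n=\det S_n/\psi(\rho)$ and $s=1/16$.

*Step 1: a negative moment.* Put $\sigma=\sqrt{1-\rho^2}$ and $A=\phi(a_1)\phi(a_2')-\phi(a_2)\phi(a_1')$, so that $Z_2\ge A^2/(8\sigma^2)$. By admissibility, each of the events $|\phi(a_1)|<t^{1/3}$ and $c_0e^{-C_0|a_2'|}<t^{1/3}$ has probability at most $Ct^{1/3}$.

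Outside these events, and given $a_1,a_1',a_2$, the inequality $|A|\le t\sigma$ confines $a_2'$ to a set of length at most $2t^{1/3}\sigma$. Conditionally, $a_2'$ is Gaussian with standard deviation $\sigma$. So $\mathbb P(|A|\le t\sigma)\le Ct^{1/3}$, which gives $\mathbb EZ_2^{-2s}\le C$.

The matrix $S_n$ is the average of the corresponding matrices over all pairs of indices, and $\det^{-2s}$ is convex on positive definite matrices. Hence $\mathbb EZ_n^{-2s}\le C$ for all $n\ge2$.

*Step 2: concentration.* The variables

$$X=\frac{\phi(a_1)+\phi(a_1')}{\sqrt{2+2\kappa}},\qquad Y=\frac{\phi(a_1)-\phi(a_1')}{\sqrt{2-2\kappa}}$$

are orthonormal, and each of their moments is bounded uniformly in $\rho$. For $Y$, this follows from the Lipschitz property and $1-\kappa\ge\alpha_1^2(1-\rho)$. For $X$, it follows by symmetry if $\phi$ is odd, and from $1+\kappa\ge\sum_{l\text{ even}}\alpha_l^2>0$ otherwise.

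Now $H=\det S_n/(1-\kappa^2)\le Z_n$ is the determinant of the empirical second moment matrix of $n$ copies of $(X,Y)$. Thus $\mathbb EH=1-1/n$ and $\mathbb E(H-1)^4\le C/n^2$. On $\{H\ge\frac12\}$ we have $H^{-s}\le1-s(H-1)+(H-1)^2$, and the right side is positive everywhere. The complement has probability at most $C/n^2$, and there we use Cauchy–Schwarz and step 1. Together,

$$\mathbb EZ_n^{-s}\le1+C/n.$$

*Step 3: blocks.* Split the $d$ indices into blocks of sizes $n_i\in[B,2B)$, and let $Z_{(i)}$ be the analogue of $Z_n$ for block $i$. Concavity of $\ln\det$ gives $Z_d\ge\prod_iZ_{(i)}^{n_i/d}$. Since $2pn_i/d\le s$, independence and Jensen's inequality give

$$\mathbb EZ_d^{-2p}\le(1+C/B)^{2p/s}\le e^{Cp/B}.$$

Each diagonal entry $N$ of $S_d$ is an average of $d$ independent subexponential variables of mean one. For $B_0$ large, therefore,

$$\mathbb EN^{4p}\le\mathbb Ee^{4p(N-1)}\le e^{Cp^2/d}\le e^{Cp/B}.$$

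Finally, $1-q^2$ equals $\psi(\rho)Z_d$ divided by the product of the two diagonal entries. Hölder's inequality completes the proof. ∎

From now on, fix an integer $d_0\ge B_0$ with $e^{C_1/d_0}<1+b/2$.

### B.2 Proposition 2

**Proposition 2.** *Let $\phi$ be admissible, $\epsilon=0$ and $d\ge d_0$. There are $C$ and $\theta\in(0,1)$, depending only on $\phi$ and $d$, such that*

$$\mathbb E_V\sup_G\Big|\int f(x)G(u_M(x))\,dx\Big|\le CD(1+\Lambda)\theta^M,$$

*where $G$ ranges over the $\Lambda$-Lipschitz functions from the sphere to $[-1,1]$.*

**Proof.** For inputs $x\ne\pm x'$, the inner products $q_j=u_j(x)\cdot u_j(x')$ form a Markov chain on $(-1,1)$. Apply proposition 1 with $B=d_0$, and set $\mathcal V(q)=(1-q^2)^{-p}$. If $q^2\ge\frac12$, then $P\mathcal V\le\theta'\mathcal V$ for a fixed $\theta'<1$. If $q^2\le\frac12$, then $P\mathcal V$ is bounded. On a sublevel set of $\mathcal V$, the joint density of the next two pre-activations is uniformly bounded below on the unit ball. So Harris' theorem applies.

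Let $k_t$ be the uniform density on the ball of radius $t\le1$ in $\mathbb R^d$, and put $H(w)=\int f(x)k_t(w-u_M(x))\,dx$. Extend $G$ to $\mathbb R^d$ with the same range and Lipschitz constant. Since $H$ is supported in the ball of radius 2,

$$\Big|\int fG(u_M)\Big|\le D\Lambda t+\|H\|_{L^1}\le D\Lambda t+C\|H\|_{L^2}.$$

The overlap $\int k_t(w-u)k_t(w-u')\,dw$ of two unit vectors is a function $\eta(u\cdot u')$ bounded by $Ct^{-d}$. Using $\int f=0$,

$$\mathbb E\|H\|_{L^2}^2=\iint f(x)f(x')\big(P^M\eta(x\cdot x')-\pi(\eta)\big)\,dx\,dx'\le CD^2t^{-d}\theta_0^M.$$

The last step uses $2|f(x)f(x')|\le f(x)^2+f(x')^2$ and the integrability of $\mathcal V(x\cdot x')$ in either variable, which holds because $p<(d-1)/2$. Take $t=\theta_0^{M/(2d)}$. ∎

### B.3 Proposition 3

**Proposition 3.** *Let $\phi=\tanh$, $d\ge3$, $0\le\epsilon\le\frac12$ and $0<t\le1$. Let $x$ be uniform and $y=\mathrm{sign}(x(1))$. Consider the network with all weight matrices equal to $4\sqrt d\,I$ and readout $2\sqrt d\,z_1(1)/t$, clipped to $[-1,1]$.*

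1. *It has $F=y$ except with probability $t+2Le^{-t^2/(2\epsilon^2)}$.*
2. *It is $T$-reachable for an integer $T=T(W)$ with $\mathbb ET\le1+9cr^{L+1}/(r-1)$.*
3. *For $\epsilon=0$, the second term in claim 1 is absent, and the network is $K$-regular with $K$ depending only on $d$ and $t$.*

**Proof.** The density of $\sqrt d\,x(1)$ is at most $\frac12$. So, outside an event of the stated probability, $\sqrt d\,|x(1)|\ge t$ and $\epsilon|g_n(1)|\le t$ for all $n$. Then $ya_L(1)\ge t$. Since $|\tanh(a)|\le\sqrt d$, the inequality $ya_{n+1}(1)\ge t$ implies $ya_n(1)\ge3\tanh t-t\ge t$. Finally $\sqrt d\,yz_1(1)\ge\tanh t\ge t/2$, so $F=y$.

Layer $n$ needs at most $\lceil cr^n(1+4d/\|W_n\|)\rceil$ updates, and $\mathbb E\,d/\|W_n\|\le2$. Bounding the maximum by the sum gives claim 2. For claim 3, all layers compute the same smooth map of the sphere. ∎

The algorithm here knows the target. Our lower bounds in theorems 2 and 3 allow that too.

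### B.4 Proposition 4

**Proposition 4.** *For admissible $\phi$ there is a constant $C_2$ with the following property. If $0<\epsilon\le\frac12$, $0<\delta<1$, $d\ge C_2\delta^{-4}$ and $M\ge C_2\delta^{-8}\ln(1/\epsilon)$, then*

$$\mathbb E_V\sup_{|G|\le1}\Big|\int f(x)\,\mathbb E_gG(u_M)\,dx\Big|\le\delta D.$$

**Proof.** Let $u_0$ be uniform and $U=(u_0,\dots,u_{M-1})$. Given $(V,u_M)$, draw an independent copy $U'$ from the conditional law of $U$. Let $P$ be the law of $(V,U,U')$ and let $q_j=u_j\cdot u_j'$. Then

$$\mathbb E_Pq_j^2=\mathbb E\big\|\mathbb E[u_ju_j^T\mid V,u_M]\big\|^2.$$

Denote the value at $j=0$ by $\omega(M)$.

*Step 1: $\mathbb E_Pq_j^2\ge\omega(M)$ for all $j<M$.* Adding a layer processes $(V,u_M)$ with independent randomness, so $\omega$ is non-increasing by Jensen's inequality.

Let $O$ be an independent, uniformly random orthogonal matrix. Then $(Ou_j;\,V_{j+1}O^T,V_{j+2},\dots,V_M;\,u_M)$ has the law of the input, weights and output of a stack of $M-j$ layers. Conditioning on $(O,V,u_M)$ is finer than conditioning on these weights and this output, and conjugation by $O$ preserves the norm. Hence $\mathbb E_Pq_j^2\ge\omega(M-j)\ge\omega(M)$.

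*Step 2: relative entropy.* Let $Q$ be the law under which $U$ and $U'$ are independent forward passes given $V$. Let $a$ be the last pre-activation, and write $I$ for mutual information. By data processing,

$$\mathrm{KL}(P\|Q)=I(U;U'\mid V)\le I(U;a\mid V).$$

The right side is at most

$$\mathbb E\,\mathrm{KL}\Big(N\big(\sqrt{1-\epsilon^2}\,V_Mu_{M-1},\epsilon^2I_d\big)\,\Big\|\,N(0,I_d)\Big)=d\ln(1/\epsilon).$$

*Step 3: bounding $\omega$.* Under $Q$, given the earlier layers, the two pre-activations of layer $j$ satisfy the conditions of proposition 1 with $\rho=(1-\epsilon^2)q_{j-1}$. Also $\psi(\rho)\ge\psi(q_{j-1})$, because $\psi$ decreases in $|\rho|$. Take $B$ and $p$ as in that proposition and define

$$Z=(1-q_{M-1}^2)^{-p}\prod_{j=0}^{M-2}(1+bq_j^2)^p.$$

Integrating out one layer at a time gives

$$\mathbb E_QZ\le e^{C_1pM/B}\,\mathbb E_Q(1-q_0^2)^{-p}\le Ce^{C_1pM/B},$$

since under $Q$ the density of $q_0$ is proportional to $(1-q^2)^{(d-3)/2}$, and $p\le d/64$. On the other hand, step 1 gives $\mathbb E_P\ln Z\ge p(M-1)b\,\omega(M)/2$. The Donsker–Varadhan inequality and step 2 now yield, for $M\ge2$,

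$$\omega(M)\le C\Big(\frac{B\ln(1/\epsilon)}{M}+\frac1B\Big).$$

Take $B$ to be a large multiple of $\delta^{-4}$, rounded up, and then take $C_2$ large. We obtain $\omega(M)+1/(d-1)\le\delta^4$.

*Step 4: arbitrary labels.* Under $P$, the pair $(u_0,u_0')$ is rotation invariant. For $l\ge1$, Laplace's formula gives $|P_l(q)|\le(q^2+1/(d-1))^{1/2}$. Since $f_0=0$,

$$\mathbb E\big(\mathbb E[f(u_0)\mid V,u_M]\big)^2=\mathbb E_Pf(u_0)f(u_0')\le D^2\delta^2.$$

The quantity in the proposition is at most $\mathbb E\big|\mathbb E[f(u_0)\mid V,u_M]\big|$, and so is at most $\delta D$. ∎

## C Theorems and proofs

### C.1 Theorem 1 - the exact threshold

Let $\Delta_N^{(t)}$ be the $t$'th update to layer $N$. Let $\tilde\Delta_N^{(t)}$ be the update the algorithm would return at the same weights if all terms with at least $\lambda$ residual matrices were deleted from the gradient. The quantity bounded by PSC is the first-order relative $\lambda$-contribution

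$$\mathcal C_N=\frac1{\|W_N\|}\Big\|\sum_{t=1}^T\big(\Delta_N^{(t)}-\tilde\Delta_N^{(t)}\big)\Big\|.$$

**Theorem 1.** *Given an integer $\lambda\ge1$, $0<h\le1$ and $c'\ge1$, put $\mu=\lambda+1$ and $\Gamma=\big(\prod_{i=1}^\mu(r^i-1)\big)^{1/\mu}$. Assume:*

1. *Training starts from $R=0$ and obeys the step bound.*
2. *For all $N$ and $t$,*

$$\|\Delta_N^{(t)}-\tilde\Delta_N^{(t)}\|\le c'\|\Delta_N^{(t)}\|\sum_{S\subseteq\{1,\dots,N-1\},\ |S|\ge\lambda}\ \prod_{n\in S}\frac{\|R_n^{(t-1)}\|}{\|W_n\|}.$$

*If $T\le c(h/c')^{1/\mu}\Gamma$, then $\sum_N\mathcal C_N\le h$. Conversely, there are a network with GSC exactly $cr^n$ at layer $n$ and an algorithm satisfying both conditions such that $\mathcal C_\mu>h$ whenever $T>1+c(\mu h/c')^{1/\mu}r^{(\mu+1)/2}$. For fixed $r,c,c',h$, both thresholds are $(1+o(1))\,cr^{\lambda/2+1}$.*

**Proof.** Summing geometric series over the gaps between consecutive indices gives Euler's identity

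$$e_j:=\sum_{1\le n_1<\dots<n_j}r^{-n_1-\dots-n_j}=\prod_{i=1}^j\frac1{r^i-1}.$$

A pair $(S,N)$ in condition 2 is determined by the set $S\cup\{N\}$. So the two conditions give

$$\sum_N\mathcal C_N\le c'\sum_{j\ge\mu}\sum_{t=0}^{T-1}\frac{t^{j-1}}{c^j}e_j\le\frac{c'}\mu\sum_{j\ge\mu}\Big(\frac Tc\Big)^je_j.$$

The first term of the last sum is at most $h/c'$. By convexity, $r^i-1\le\frac i{\mu+1}(r^{\mu+1}-1)$ for $i\le\mu$. The inequality of arithmetic and geometric means then gives $T/c\le\Gamma\le\frac12(r^{\mu+1}-1)$. So each term is at most half the previous one, and $\sum_N\mathcal C_N\le2h/\mu\le h$.

For the converse, take $\mu$ layers of width one, with all $W_n=1$ and input $1$. Use the nonlinearity $|u|^r$ between layers and the error $y|u|^{-cr}$, with label $y>0$. The error equals $y\prod_n(1+R_n)^{-cr^n}$, so the GSC is $cr^n$ throughout training. Use the normalized descent step $\Delta_n^{(t)}=1/(cr^n)$.

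Deleting terms changes only the gradient of layer $\mu$, and only for $t\ge2$. Choose the labels so that the full and truncated gradients of different steps never coincide. We may then let the algorithm answer the truncated gradient with

$$\tilde\Delta_\mu^{(t)}=\Delta_\mu^{(t)}\Big(1-c'\prod_{n<\mu}R_n^{(t-1)}\Big).$$

Both conditions hold, and

$$\mathcal C_\mu=\frac{c'}{c^\mu r^{\mu(\mu+1)/2}}\sum_{t=0}^{T-1}t^\lambda\ge\frac{c'(T-1)^\mu}{\mu c^\mu r^{\mu(\mu+1)/2}}.$$

The asymptotic claim follows from $\prod_{i\ge1}(1-r^{-i})>0$. ∎

Conditions 1 and 2 are conditions (2) and (3) of PSC, who require $T\le ch^{1/\lambda}(\ln r)^3r^{\lambda/4}/(32rc')$. Since $\Gamma\ge(r-1)r^{\lambda/2}$, our range contains theirs for all parameter values.

The extremal algorithm is artificial, as it exploits the fact that $\tilde\Delta$ need not obey the step bound. If $\tilde\Delta$ does obey it, the triangle inequality already gives $\mathcal C_N\le2T/(cr^{\lambda+1})$. This sensitivity to the formalization is a further reason to study the error directly.

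### C.2 Theorem 2 - test error without noise

Let $\Psi(W,z)=\Phi(Wz/|z|)$. Let $A$ be its Jacobian in $z$ at a unit vector $z$ and a Gaussian matrix $W$. For orthonormal $z,e,e'$, define

$$\chi_1=\mathbb E\ln|Ae|,\qquad\chi_2=\mathbb E\ln\mathrm{dist}(Ae',\mathbb RAe).$$

By rotation invariance, these do not depend on the choice of $z,e,e'$.

**Theorem 2.** *Given:*

- *an admissible $\phi$ with a bounded, continuous second derivative;*
- *a width $d\ge d_0$, noise level $\epsilon=0$, and $K\ge1$.*

*Then $\chi_1>0$, and there is $\gamma=\gamma(\phi,d,K)>0$ with the following property. Fix $c>0$, $r\ge e^{\chi_1}$ and a data distribution as in section 2.2. If $T\le e^{\gamma L}$, then*

$$\lim_{L\to\infty}\mathbb E_W\sup|\mathrm{Adv}|=0,$$

*where the supremum is over all $T$-reachable $R$ and all readouts for which the network is $K$-regular.*

**Proof.** Constants may now depend on all fixed quantities, but not on $L$ or $R$.

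*Step 1: the exponents.* We have $Ae=\Pi\Sigma We/|\phi(Wz)|$, where $\Sigma=\mathrm{diag}\,\phi'(Wz)$ and $\Pi$ projects onto $\phi(Wz)^\perp$. The vectors $Wz,We,We'$ are independent standard Gaussians. Hence

$$\frac{c_0e^{-C_0|Wz|}X}{|\phi(Wz)|}\le\mathrm{dist}(Ae',\mathbb RAe)\le|Ae'|\le\frac{C|We'|}{|\phi(Wz)|},$$

where $X$ is the distance from $We'$ to a two-dimensional subspace independent of it. Also $\mathbb P(|\phi(Wz)|\le t)\le(Ct)^d$. So both logarithms defining $\chi_1,\chi_2$ have finite exponential moments near zero.

Given $Wz$ and $We$, the product $Ae\cdot Ae'$ is a nondegenerate Gaussian. The middle inequality is therefore almost surely strict, and $\chi_2<\chi_1$.

Apply proposition 1 with $B=d_0$ to the inputs $z$ and $z\cos t+e\sin t$. As $t\to0$, we have $(1-q^2)/\sin^2t\to|Ae|^2$ almost surely. Fatou's lemma gives $\mathbb E|Ae|^{-2p}\le e^{C_1p/d_0}(1+b)^{-p}<1$, and Jensen's inequality gives $\chi_1>0$.

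Increasing $r$ shrinks the reachable set, so we may take $r=e^{\chi_1}$. Write $e^{\chi_2}=r^{1-\beta}$ with $\beta>0$. Choose an integer $\nu\ge1$ with $K\le r^\nu$, and set

$$\tau=\lceil\gamma L/\chi_1\rceil,\qquad j=3\tau,\qquad k=(3\nu+4)\tau,\qquad m=k+\lceil(3\nu+1)/\beta\rceil\tau.$$

Fix $\gamma$ so small that $m\le L/2$ for large $L$ and $K^m\theta^{L/2}\to0$, with $\theta$ from proposition 2. Note that $T\le r^\tau$. We write $\lesssim$ and $\tilde O$ for bounds up to a factor $e^{CL^{3/4}}$. Such factors are negligible compared with $r^\tau$.

*Step 2: a good event.* Fix an input $x$ and a unit vector $e\perp x$. Let $z_n$ denote the activations of the *untrained* network. Let $J^n_i$ be the Jacobian of $z_n$ with respect to $z_i$, computed using $\Psi$, and let $v_n=J^n_{L+1}e$. We claim that with probability $1-o(1)$, uniformly in $x$ and $e$, the following hold for all $n\le i$ and all vectors $\xi$:

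- (a) $\|W_n\|\le L$ and $|\phi(W_nz_{n+1})|\ge1/L$;
- (b) $\|J^n_i\|\le Ce^{L^{2/3}}r^{i-n}$ and $r^{L-n}\lesssim|v_n|$;
- (c) $\mathrm{dist}(J^n_i\xi,\mathbb Rv_n)\lesssim r^{(1-\beta)(i-n)}|\xi|$.

Claim (a) is a union bound. For the others, complete $v_i/|v_i|$ to an orthonormal basis of $z_i^\perp$, depending only on layers $i,\dots,L$. Every higher layer is independent of the layers below it and is rotation invariant. So for each basis vector $\xi$, the sequence $\ln|J^n_i\xi|$ is a random walk as $n$ decreases, with increments distributed as $\ln|Ae|$. For each basis vector orthogonal to $v_i$, the sequence $\ln\mathrm{dist}(J^n_i\xi,\mathbb Rv_n)$ is likewise a random walk, with increments distributed as $\ln\mathrm{dist}(Ae',\mathbb RAe)$.

By Bernstein's inequality, each of these $O(L^2)$ sums is within $L^{2/3}$ of its mean except with probability $2e^{-L^{1/3}/C}$. Since $J^n_iz_i=0$ for $n<i$, claims (b) and (c) follow.

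This event does not depend on $R$. We assume it in steps 3 and 4.

*Step 3: linearization.* Let $R$ be any $T$-reachable residual, so $\|R_n\|\lesssim r^{\tau-n}$. Put

$$\ell=r^{2\tau-L},\qquad x(s)=x\cos s+e\sin s.$$

For $|s|\le2\ell$, let $z_n+\zeta_n$ be the activations of the network $W+R$ on input $x(s)$. Let $w_n$ be the derivative of $\Psi$ at $(W_n,z_{n+1})$ in the direction $(R_n,0)$.

By (a), the first two derivatives of $\Psi$ are at most $L^C$ within distance $L^{-C}$ of that point. In particular $|w_n|\lesssim r^{\tau-n}$. We claim that for $j\le n\le L+1$,

$$|\zeta_n|\le e^{L^{3/4}}r^{2\tau-n},\qquad\zeta_n=J^n_{L+1}\zeta_{L+1}+\sum_{i=n}^LJ^n_iw_i+\tilde O(r^{4\tau-2n}).\tag{1}$$

This is clear for $n=L+1$. Suppose the first bound holds at all indices greater than $n$. For $i\ge n$, the perturbations entering layer $i$ are then $\tilde O(r^{-\tau})$, and Taylor's theorem gives

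$$\zeta_i=J^i_{i+1}\zeta_{i+1}+w_i+\tilde O(r^{4\tau-2i}).$$

Unrolling this recursion and using (b) gives the expansion in (1), with a constant independent of $n$. Its first term is at most $Ce^{L^{2/3}}r^{2\tau-n}$. The other terms are $\tilde O(r^{\tau-n})$, because $n\ge3\tau$. For large $L$ this gives the first bound at $n$ and closes the induction.

We have $J^k_{L+1}\zeta_{L+1}=v_k\sin s$, and $|\sin s-s|\,|v_k|\lesssim r^{6\tau-2L-k}\le r^{4\tau-2k}$. Therefore

$$\zeta_k=sv_k+\sum_{i=k}^LJ^k_iw_i+\tilde O(r^{-k-3\nu\tau}).\tag{2}$$

*Step 4: trading the lower layers for a shift of the input.* Decompose orthogonally

$$\sum_{i=m}^LJ^k_iw_i=\sigma v_k+w^\perp.$$

The scalar $\sigma$ does not depend on $s$. By (b), $|\sigma|\lesssim r^{\tau-k}/r^{L-k}=r^{-\tau}\ell$. By (c),

$$|w^\perp|\lesssim r^{\tau-k-\beta(m-k)}\le r^{-k-3\nu\tau}.$$

Let $F$ be the prediction of $W+R$, which we now assume to be $K$-regular. Let $\tilde F$ be the prediction after resetting $R_n$ to zero for all $n\ge m$. For $0\le s\le\ell$, apply (2) to the first network on input $x(s)$ and to the second on input $x(s+\sigma)$. Their activations at layer $k$ differ by $\tilde O(r^{-k-3\nu\tau})$.

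The two networks agree above layer $k$. For $j\le n<k$, (1) and the mean value theorem show that layer $n$ multiplies the difference by $J^n_{n+1}+E_n$, where $\|E_n\|\lesssim r^{-\tau}$. Multiply out the product of these matrices, and apply (b) to each run of consecutive Jacobians. The norm of the product is

$$\lesssim r^{k-j}\big(1+\tilde O(r^{-\tau})\big)^L\lesssim r^{k-j}.$$

So the difference at layer $j$ is $\tilde O(r^{-j-3\nu\tau})$. The rest of the network has Lipschitz constant $K^j\le r^{3\nu\tau}$. Hence $|F(x(s))-\tilde F(x(s+\sigma))|\lesssim r^{-j}$. Shifting the interval $[0,\ell]$ by $\sigma$ changes the average of $\tilde F$ by at most $2|\sigma|/\ell$, so

$$\Big|\frac1\ell\int_0^\ell\big(F(x(s))-\tilde F(x(s))\big)\,ds\Big|\lesssim r^{-\tau}.\tag{3}$$

*Step 5: averaging.* Draw $x$, $e\perp x$ and $s\in[0,\ell]$ uniformly. Then $x(s)$ is uniform too. For every $G$ bounded by one,

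$$\Big|\int fG-\mathbb E\,f(x)G(x(s))\Big|\le\mathbb E|f(x(s))-f(x)|.$$

The right side tends to zero, because $\ell\to0$ and continuous functions are dense in $L^1$. Apply this to $F$ and $\tilde F$, and use (3) on the good event. Uniformly over the networks in the supremum,

$$\Big|\int f\,(F-\tilde F)\Big|\le o(1)+2\,\mathbb E_{x,e}\big[|f(x)|\,\mathbb 1\{\text{the good event fails}\}\big].$$

The expectation of the right side over $W$ tends to zero.

Finally, $\tilde F$ is a $K^m$-Lipschitz function of the output of $L-m+1\ge L/2$ untrained layers. By proposition 2,

$$\mathbb E_W\sup\Big|\int f\tilde F\Big|\le CD(1+K^m)\theta^{L/2}\to0.\qquad∎$$

Step 2 shows that $e^{\chi_1}$ is the actual growth rate of the GSC between layers at initialization. So the theorem covers the step bound at the network's own rate.

Regularity allows the trained network to explode at any fixed rate. For tanh, a layer with matrix $W$ has Lipschitz constant at most $C\|W\|/\min(1,s_{\min}(W))$, where $s_{\min}$ is the least singular value. The logarithm of this bound has finite mean for Gaussian $W$. By the law of large numbers, the initial network with a Lipschitz readout is thus $K$-regular with probability tending to one as $K\to\infty$, uniformly in $L$.

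### C.3 Theorem 3 - test error with noise

**Theorem 3.** *Given an admissible $\phi$, $r>1$, $c>0$, $0<\epsilon\le\frac12$ and $0<\delta<1$, let $M=\lceil C_2\delta^{-8}\ln(1/\epsilon)\rceil$. Assume $d\ge C_2\delta^{-4}$ and $L\ge M$. Then*

$$\mathbb E_W\sup|\mathrm{Adv}|\le\delta D+\frac{d\,T\,r^{M-L}}{c\,\epsilon\sqrt{r^2-1}},$$

*where the supremum is over all $T$-reachable $R$ and all readouts.*

**Proof.** Let $k=L-M+1$, and fix $W$, $R$ and $x$. Compare the laws of $(a_L,\dots,a_k)$ in the trained and untrained networks. By the chain rule and the formula for Gaussians of equal covariance, their KL divergence is at most $\sum_{n\ge k}\|R_n\|^2/(2\epsilon^2)$.

The mean prediction given $z_k$ is a function bounded by one. Pinsker's inequality therefore gives

$$|\mathrm{Adv}|\le\mathcal A(W)+\frac1\epsilon\Big(\sum_{n\ge k}\|R_n\|^2\Big)^{1/2},\tag{4}$$

where $\mathcal A(W)$ is the supremum in proposition 4 for the lowest $M$ layers. Insert the bound on $\|R_n\|$ and take expectations, using $\mathbb E\mathcal A\le\delta D$ and $\mathbb E\|W_n\|^2=d^2$. ∎

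An expected advantage of $\delta(D+1)$ thus requires

$$T\ge\delta c\,\epsilon\sqrt{r^2-1}\;r^{L-M}/d.$$

For fixed $\delta,c,r$ and $\ln(d/\epsilon)=o(L)$, this is $r^{(1-o(1))L}$. Proposition 3 matches it when also $\epsilon^2\ln L\to0$. The noise is needed only at evaluation, so training may use exact arithmetic.

### C.4 Corollary 1 - SGD

**Corollary 1.** *In the setting of theorem 3, let $\mathcal E$ be the population error of the noisy network for a loss with values in $[0,1]$. In place of the step bound, assume:*

1. *The updates are $\Delta_n^{(t)}=-\eta_n^{(t)}G_n^{(t)}$, where the conditional mean of $G_n^{(t)}$ given $W$ and the past is $\nabla_{R_n}\mathcal E$.*
2. *$\mathbb E[\|\Delta_n^{(t)}\|^2\mid W]\le\|W_n\|^2/(cr^n)^2$.*
3. *The step sizes are determined by $W$ and the past, and $0\le\eta_n^{(t)}\le\|W_n\|/(c_1r^{2n})$ for some $c_1>0$.*

*Then after $T$ updates,*

$$\mathbb E|\mathrm{Adv}|\le\delta D+\frac d{\epsilon\sqrt{r^2-1}}\Big(\frac{\sqrt T\,r^{M-L}}c+\frac{T\,r^{2(M-L)}}{2c_1\epsilon}\Big).$$

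**Proof.** The KL argument above, applied to a single layer, shows that $\mathcal E$ is $1/(2\epsilon)$-Lipschitz in $R_n$, whatever the other weights are. So the conditional means of the updates sum to a matrix of norm at most $T\|W_n\|/(2c_1\epsilon r^{2n})$.

The remainder of $R_n$ is a martingale. By condition 2, its root mean square norm given $W$ is at most $\sqrt T\|W_n\|/(cr^n)$. Insert both bounds into (4), and apply the inequalities of Jensen and Minkowski. ∎

Condition 2 is the step bound in mean square. It implies condition 3 if the step sizes are non-increasing and the stochastic gradient explodes at initialization, in the sense that $G_n^{(1)}$ has root mean square norm at least $(c_1/c)r^n$ given $W$.
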